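# Basin Stability for Preconditioned SGD: A Short Proof without Overshoot Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Local guarantees for stochastic gradient descent (SGD) must account for steps that leave the region where the objective is known to be smooth. Scott et al. (2026) state a convergence and basin-stability theorem for preconditioned SGD, and handle such steps through an outer neighborhood, an overshoot assumption, and a union bound. We prove their theorem using none of these. The quadratic upper model of the objective is convex, so once it has risen to the barrier height along a step, it cannot come back down, however long the step is. The objective capped at that height therefore obeys the usual one-step estimate, and Markov's inequality finishes the proof. The conditional convergence rate is recovered with the same constants. The stability bound improves, because the accumulated overshoot probability disappears.

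## 1 Introduction

The late-stage behavior of SGD on a smooth, strongly convex objective is classical: with a fixed stepsize, the expected optimality gap decays geometrically to a floor set by the gradient noise (Bottou et al., 2018). The same holds for the preconditioned iteration

$$
\mathbf w_{k+1}=\mathbf w_k-\alpha_k\mathbf M^{-1}g_k,\qquad g_k=g(\mathbf w_k,\boldsymbol\xi_k),\tag{1}
$$

where $\mathbf M$ is symmetric positive definite, the samples $\boldsymbol\xi_k$ are i.i.d., and $\mathbf w_1$ and the stepsizes $\alpha_k>0$ are deterministic.

For a nonconvex objective $F$, the required inequalities may hold only in a basin $\mathcal N_r$ around a set of local minimizers with value $F_*$. One must then also control the exit time $\tau$ from the basin. The main theorem of Scott et al. (2026, Theorem 3.5) addresses both questions for a constant stepsize $\overline\alpha$. It gives the classical rate conditionally on $\{\tau>T\}$, together with

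$$
\mathbb P(\tau>T)\ \ge\ \left[1-\frac{F(\mathbf w_1)-F_*+\frac{\hat L}{2}\overline\alpha^2K(T-1)}{B}-\sum_{k=1}^{T-1}\delta_k\right]_+ .\tag{2}
$$

Here $[x]_+=\max\{x,0\}$, $\hat L$ is the local smoothness constant, $K$ is the noise level, and $B$ is a lower bound for $F-F_*$ on the edge of the basin. The number $\delta_k\ge0$ bounds the probability that step $k$ overshoots a larger neighborhood $\mathcal N_{r_+}$.

Long steps seem to need separate treatment because nothing is known about $F$ where they land. We avoid evaluating $F$ there. We use the descent inequality at the point where the step crosses the edge of the basin, and convexity of the quadratic model carries the resulting bound to the endpoint.

**Main contributions.**

1. **A short proof of the basin theorem.** Beyond the textbook one-step estimate, stability needs only a three-line convexity lemma and Markov's inequality for a bounded random variable. All exits are treated alike.
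2. **Fewer hypotheses and a stronger conclusion.** We obtain (2) without $\sum_k\delta_k$, the radius $r_+$, or the overshoot assumption. The coefficient of the remaining noise term is optimal.
3. **Diminishing stepsizes.** The same proof covers the companion result for harmonic stepsizes (Scott et al., 2026, Theorem 3.6). Its rate constant needs a correction when the first stepsize is large. We give a counterexample and a corrected constant.

## 2 Related work

The rate calculations below are standard. They follow Bottou et al. (2018, Section 4), with strong convexity replaced by the Polyak–Łojasiewicz (PL) inequality as in Karimi et al. (2016). Bounding a finite-horizon exit probability by the drift of a nonnegative process is also classical (Kushner, 1967).

Mertikopoulos et al. (2020) prove that SGD stays near a locally strongly convex minimizer with high probability, and Weissmann et al. (2024) extend this to local gradient domination. Ko and Li (2022) obtain explicit exit bounds from the squared distance to the minimizer set. They assume that the negative gradient points toward that set, which is not among the hypotheses here. When smoothness is only local, large noise is often isolated as a separate event. Li et al. (2023) use a second stopping time and a union bound, and Kassing and Kruse (2026) work on events where each noise increment is small. Patel and Zhang (2021) instead prove a descent inequality, with an enlarged constant, for trajectories that remain in a ball.

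The closest work is Scott et al. (2026), whose setting and notation we adopt. Their stability proof establishes a containment lemma, removes overshoots by a union bound, and telescopes the stopped objective on the event that no overshoot occurs before time $T$. In the last step, the $k$th increment is replaced by its conditional mean given the past while still multiplied by the indicator of that event. The event depends on the current and later samples, so the tower property does not justify this replacement. Our proof has no such event, and it confirms their conclusion.

The geometric idea in our Lemma 2 has a deterministic precedent in the capture property of majorize–minimize methods: iterates that decrease a majorant with connected sublevel sets cannot leave a basin (Jacobson and Fessler, 2007). An SGD step need not decrease the model. We apply the same geometry to the random value of the model and then take expectations.

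## 3 Preconditioned SGD convergence analysis

We first record the standard estimate behind the strongly convex theory, and then add the one ingredient needed in a basin. Complete proofs are in Appendix A, and they use no result from the papers cited above. For a positive definite matrix $\mathbf A$, write $\langle\mathbf x,\mathbf y\rangle_{\mathbf A}=\mathbf x^\top\mathbf A\mathbf y$ and $\|\mathbf x\|_{\mathbf A}^2=\langle\mathbf x,\mathbf x\rangle_{\mathbf A}$.

### 3.1 The one-step estimate and the strongly convex baseline

**Curvature assumptions.** Let $\mathcal N\subseteq\mathcal V\subseteq\mathbb R^d$, with $\mathcal N$ closed and $\mathcal V$ open and convex. Suppose that $F$ attains its minimum $F_*$ over $\mathcal V$, and put $f:=F-F_*$.

**Assumption 1** (Smoothness on $\mathcal V$). $F$ is differentiable on $\mathcal V$, and for some $\hat L>0$,

$$
\|\nabla F(\mathbf v)-\nabla F(\mathbf w)\|_{\mathbf M^{-1}}\le\hat L\|\mathbf v-\mathbf w\|_{\mathbf M}\qquad(\mathbf v,\mathbf w\in\mathcal V).
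$$

**Assumption 2** (PL inequality on $\mathcal N$). For some $\hat\mu_{\rm PL}>0$,

$$
\|\nabla F(\mathbf w)\|_{\mathbf M^{-1}}^2\ge2\hat\mu_{\rm PL}f(\mathbf w)\qquad(\mathbf w\in\mathcal N).
$$

**Noise assumptions.** Let $\mathcal F_k:=\sigma(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{k-1})$.

**Assumption 3** (Moments on $\mathcal N$). For some $\mu>0$ and $K_G,K\ge0$, almost surely on each event $\{\mathbf w_k\in\mathcal N\}$,

$$
\begin{aligned}
\langle\nabla F(\mathbf w_k),\mathbb E[g_k\mid\mathcal F_k]\rangle_{\mathbf M^{-1}}&\ge\mu\|\nabla F(\mathbf w_k)\|_{\mathbf M^{-1}}^2,\\
\mathbb E\big[\|g_k\|_{\mathbf M^{-1}}^2\mid\mathcal F_k\big]&\le K_G\|\nabla F(\mathbf w_k)\|_{\mathbf M^{-1}}^2+K.
\end{aligned}
$$

Set $m:=\mu\hat\mu_{\rm PL}$ and $c:=\hat LK/2$. The *quadratic model* at $\mathbf w\in\mathcal V$ is

$$
Q_{\mathbf w}(\mathbf v):=f(\mathbf w)+\nabla F(\mathbf w)^\top(\mathbf v-\mathbf w)+\tfrac{\hat L}{2}\|\mathbf v-\mathbf w\|_{\mathbf M}^2 .
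$$

As a function of $\mathbf v$, it is defined and convex on all of $\mathbb R^d$.

**Lemma 1** (Standard one-step estimate). *Under Assumptions 1–3,*

$$
f(\mathbf v)\le Q_{\mathbf w}(\mathbf v)\qquad(\mathbf v,\mathbf w\in\mathcal V).\tag{3}
$$

*If $\alpha_k\hat LK_G\le\mu$, then on $\{\mathbf w_k\in\mathcal N\}$,*

$$
\mathbb E[Q_{\mathbf w_k}(\mathbf w_{k+1})\mid\mathcal F_k]\le(1-m\alpha_k)f(\mathbf w_k)+c\alpha_k^2 .\tag{4}
$$

When $\mathcal N=\mathcal V=\mathbb R^d$, as in the globally strongly convex setting, chaining (3) and (4) gives the classical recursion for $\mathbb Ef(\mathbf w_k)$. We keep the two inequalities separate because (4) holds wherever $\mathbf w_{k+1}$ lands.

### 3.2 Local convergence in the nonconvex setting

**Additional local assumptions.** Let $\mathcal S\ne\varnothing$ be the set of minimizers of $F$ over an open set $\mathcal U$. From now on, $\mathcal N$ is the basin

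$$
\mathcal N_r:=\{\mathbf w:\operatorname{dist}_{\mathbf M}(\mathbf w,\mathcal S)\le r\},\qquad
\operatorname{dist}_{\mathbf M}(\mathbf w,\mathcal S):=\inf_{\mathbf s\in\mathcal S}\|\mathbf w-\mathbf s\|_{\mathbf M},
$$

where $r>0$ and $\mathcal N_r\subseteq\mathcal V\subseteq\mathcal U$. Fix a horizon $T\ge1$, and let $\tau:=\inf\{k\ge1:\mathbf w_k\notin\mathcal N_r\}$.

**Assumption 4** (Quadratic growth). For some $\alpha_{\rm QG}>0$, we have $f(\mathbf w)\ge\frac{\alpha_{\rm QG}}2\operatorname{dist}_{\mathbf M}(\mathbf w,\mathcal S)^2$ on $\mathcal N_r$.

We use this only at distance exactly $r$, where it says that $f\ge B:=\alpha_{\rm QG}r^2/2$.

The last assumption is hypothesis (v) in the theorem of Scott et al. It enters only the conditional rates, which presuppose $\mathbb P(\tau>T)>0$.

**Assumption 5** (Conditional moments). For $k<T$, the inequalities of Assumption 3 also hold under the measure $\mathbb P(\,\cdot\mid\tau>T)$.

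The next lemma takes the place of the whole overshoot analysis.

**Lemma 2** (The model detects every exit). *Under Assumptions 1 and 4, if $\mathbf w\in\mathcal N_r$ and $f(\mathbf w)<B$, then $Q_{\mathbf w}(\mathbf v)\ge B$ for every $\mathbf v\in\mathbb R^d\setminus\mathcal N_r$.*

**Theorem 1** (Stability and convergence in a basin). *Let Assumptions 1–4 hold, let $\mathbf w_1\in\mathcal N_r$, and let $\alpha_k\hat LK_G\le\mu$ for all $k<T$.*

*(a) The iterates (1) satisfy*

$$
\mathbb P(\tau>T)\ \ge\ \left[1-\frac{f(\mathbf w_1)+c\sum_{k=1}^{T-1}\alpha_k^2}{B}\right]_+ .\tag{5}
$$

*(b) Suppose also that Assumption 5 holds and $\alpha_k\equiv\overline\alpha<1/m$. Put $\rho:=\overline\alpha\hat\mu_{\rm PL}\mu$ and $C:=\overline\alpha\hat LK/(2\hat\mu_{\rm PL}\mu)$. Then*

$$
\mathbb E[f(\mathbf w_k)\mid\tau>T]\le C+(1-\rho)^{k-1}\big(f(\mathbf w_1)-C\big)\qquad(1\le k\le T).
$$

Theorem 1 contains Theorem 3.5 of Scott et al. in full. Their hypotheses (i)–(iii) imply Assumptions 1–4, their hypothesis (v) is Assumption 5, and their overshoot hypothesis (iv) is not needed. The stepsize restrictions and the rate are identical. With a constant stepsize, (5) implies (2) because $\delta_k\ge0$.

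**Theorem 2** (Harmonic stepsizes). *Let Assumptions 1–5 hold and let $\mathbf w_1\in\mathcal N_r$. Take $\alpha_k=\beta/(\gamma+k)$ with $\gamma>0$, $\beta m>1$, and $\alpha_1\hat LK_G\le\mu$. Put*

$$
\nu:=\max\Big\{\frac{c\beta^2}{\beta m-1},\ (\gamma+1)f(\mathbf w_1)\Big\},\qquad
\nu':=\max\{\nu,\ (\gamma+2)c\alpha_1^2\}.
$$

*Then (5) holds, and*

$$
\mathbb E[f(\mathbf w_k)\mid\tau>T]\le\frac{\nu'}{\gamma+k}\qquad(1\le k\le T).
$$

*Moreover, $\nu'=\nu$ whenever $m\alpha_1\le1$.*

Theorem 3.6 of Scott et al. asserts this rate with $\nu$ even when $m\alpha_1>1$. Section 4.2 shows that it can fail in that range.

## 4 Diagnostic quadratic examples

Both examples take $d=1$, $\mathbf M=1$, $\mathcal U=\mathcal V=\mathbb R$, $F(w)=w^2/2$, and $w_1=0$. Thus $\hat L=\hat\mu_{\rm PL}=\alpha_{\rm QG}=1$ and $B=r^2/2$. The stochastic gradients are unbiased, so $\mu=m=1$.

### 4.1 Sharpness of the noise term

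Fix $T\ge2$, $\overline\alpha,p\in(0,1)$, and $R>r$. Let $g(w,\xi)=w+\xi$, where $\xi=\pm R/\overline\alpha$ with probability $p/2$ each, and $\xi=0$ otherwise. Assumption 3 holds with $K_G=1$ and $K=pR^2/\overline\alpha^2$.

The iterate stays at $0$ until the first nonzero sample, and then exits. Hence $\mathbb P(\tau\le T)=1-(1-p)^{T-1}$, while (5) bounds this probability by $(T-1)pR^2/r^2$. The ratio tends to $1$ as $p\downarrow0$ and $R\downarrow r$. The factor $1/2$ in $c=\hat LK/2$ therefore cannot be lowered in (5).

### 4.2 A large first harmonic step

Take $r=3/2$, $T=2$, $\beta=3$, and $\gamma=1$. Let

$$
g(w,\xi)=w+\xi\sqrt{[1-w^2/3]_+},
$$

where $\xi$ is a uniform random sign. On $\mathcal N_r$ we have $\mathbb Eg^2=\frac23w^2+1$. Thus $K_G=2/3$, $K=1$, and $\alpha_1=3/2=\mu/(\hat LK_G)$.

Since $w_2=\pm3/2\in\mathcal N_r$, the event $\{\tau>2\}$ is certain and Assumption 5 holds. The overshoot assumption of Scott et al. reads $\alpha_1^2\,\mathbb Eg_1^2\le\delta_1(r_+-r)^2$ here, and it holds with $r_+=9/2$ and $\delta_1=1/4$. All hypotheses of their Theorem 3.6 are met, yet $\nu=9/4$ and

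$$
\mathbb E[f(w_2)\mid\tau>2]=\frac98>\frac34=\frac{\nu}{\gamma+2}.
$$

The corrected bound $\nu'/(\gamma+2)=9/8$ is attained exactly.

## 5 Conclusion

Basin stability for preconditioned SGD follows from the same one-step estimate as the strongly convex theory, once that estimate is applied to the quadratic model. A step out of the basin from below the barrier makes the model large, so the second-moment bound already accounts for long jumps. For admissible stepsizes and a given initial gap, the resulting exit bound depends on the preconditioner only through the product $\hat LK$ and the barrier $B$.

## References

- L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.
- M. W. Jacobson and J. A. Fessler. An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Transactions on Image Processing*, 16(10):2411–2422, 2007.
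- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 795–811, 2016.
- S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.
- T. Ko and X. Li. A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima. arXiv:2203.10973, 2022.
- H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.
- P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
- V. Patel and S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.
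- M. Scott, T. Xu, Z. Tang, A. Pichette-Emmons, Q. Ye, Y. Saad, and Y. Xi. Design criteria for SGD preconditioners: Local conditioning, noise floors, and basin stability. *Transactions on Machine Learning Research*, 2026. arXiv:2511.19716.
- S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

# Appendix

## A Proofs of lemmas and theorems

Since $\nabla F$ vanishes on $\mathcal S$, Assumption 1 makes $f$ and $\nabla F$ bounded on $\mathcal N_r$. Together with the moment bounds, this makes every expectation in the proofs of the theorems finite.

### A.1 Proof of Lemma 1

Put $\mathbf h=\mathbf v-\mathbf w$. Convexity of $\mathcal V$, the Cauchy–Schwarz inequality, and Assumption 1 give

$$
f(\mathbf v)-f(\mathbf w)-\nabla F(\mathbf w)^\top\mathbf h
=\int_0^1\big(\nabla F(\mathbf w+t\mathbf h)-\nabla F(\mathbf w)\big)^\top\mathbf h\,dt
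\le\tfrac{\hat L}2\|\mathbf h\|_{\mathbf M}^2,
$$

which is (3). Next, by (1),

$$
Q_{\mathbf w_k}(\mathbf w_{k+1})=f(\mathbf w_k)-\alpha_k\langle\nabla F(\mathbf w_k),g_k\rangle_{\mathbf M^{-1}}+\tfrac{\hat L}2\alpha_k^2\|g_k\|_{\mathbf M^{-1}}^2 .
$$

By Assumption 3 and $\alpha_k\hat LK_G\le\mu$, the conditional mean of this expression is at most

$$
f(\mathbf w_k)-\tfrac12\mu\alpha_k\|\nabla F(\mathbf w_k)\|_{\mathbf M^{-1}}^2+c\alpha_k^2 .
$$

Assumption 2 now gives (4). ∎

### A.2 Proof of Lemma 2

By continuity, the segment from $\mathbf w$ to $\mathbf v$ contains a point $\mathbf z$ with $\operatorname{dist}_{\mathbf M}(\mathbf z,\mathcal S)=r$. Assumption 4, inequality (3) at $\mathbf z\in\mathcal N_r$, and convexity of $Q_{\mathbf w}$ give

$$
B\le f(\mathbf z)\le Q_{\mathbf w}(\mathbf z)\le\max\{Q_{\mathbf w}(\mathbf w),\,Q_{\mathbf w}(\mathbf v)\}.
$$

Since $Q_{\mathbf w}(\mathbf w)=f(\mathbf w)<B$, it follows that $Q_{\mathbf w}(\mathbf v)\ge B$. ∎

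### A.3 Proof of Theorem 1

**(a)** Define the $\mathcal F_k$-measurable random variable $Y_k\in[0,B]$ by

$$
Y_k:=\begin{cases}\min\{f(\mathbf w_k),B\},&k<\tau,\\ B,&k\ge\tau.\end{cases}
$$

If $Y_k=B$, then $Y_{k+1}\le Y_k$. If $Y_k<B$, then $k<\tau$, $Y_k=f(\mathbf w_k)$, and

$$
Y_{k+1}\le Q_{\mathbf w_k}(\mathbf w_{k+1}),
$$

by (3) when $\mathbf w_{k+1}\in\mathcal N_r$ and by Lemma 2 otherwise. The event $\{Y_k<B\}$ belongs to $\mathcal F_k$, so we may apply (4) on it. In both cases, $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+c\alpha_k^2$. Taking expectations and summing gives

$$
B\,\mathbb P(\tau\le T)\le\mathbb EY_T\le f(\mathbf w_1)+c\sum_{k=1}^{T-1}\alpha_k^2,
$$

which proves (5).

**(b)** Under $\mathbb P(\,\cdot\mid\tau>T)$, the iterates $\mathbf w_1,\dots,\mathbf w_T$ lie in $\mathcal N_r$, and Assumption 5 supplies the moment bounds. Applying Lemma 1 under this measure shows that $x_k:=\mathbb E[f(\mathbf w_k)\mid\tau>T]$ satisfies

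$$
x_{k+1}\le(1-m\alpha_k)x_k+c\alpha_k^2\qquad(k<T).\tag{6}
$$

For $\alpha_k\equiv\overline\alpha$, this reads $x_{k+1}-C\le(1-\rho)(x_k-C)$. Since $1-\rho>0$, iterating from $x_1=f(\mathbf w_1)$ proves the claim. ∎

### A.4 Proof of Theorem 2

Since $\alpha_k\le\alpha_1$, both (5) and (6) hold by the preceding proof. We show by induction that $x_k\le\nu'/t$, where $t=\gamma+k$. The case $k=1$ follows from the definition of $\nu$.

If $m\alpha_k\le1$, then (6) and $c\beta^2\le(\beta m-1)\nu'$ give

$$
x_{k+1}\le\frac{(t-\beta m)\nu'+c\beta^2}{t^2}\le\frac{(t-1)\nu'}{t^2}\le\frac{\nu'}{t+1}.
$$

If $m\alpha_k>1$, the first term on the right of (6) is nonpositive. Since $(t+1)/t^2$ decreases in $t$,

$$
(t+1)x_{k+1}\le c\beta^2\,\frac{t+1}{t^2}\le(\gamma+2)c\alpha_1^2\le\nu'.
$$

This completes the induction. Finally, if $m\alpha_1\le1$, then $0<\beta m-1\le\gamma$, so

$$
(\gamma+2)c\alpha_1^2=c\beta^2\,\frac{\gamma+2}{(\gamma+1)^2}\le\frac{c\beta^2}{\gamma}\le\frac{c\beta^2}{\beta m-1}\le\nu .
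$$

Hence $\nu'=\nu$. ∎
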